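\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Preg}{\Phi^{\mathrm{reg}}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\ddt}[1]{\frac{\mathrm{d}#1}{\mathrm{d}t}}
\newcommand{\avg}{\frac1J\sum_{j=1}^J}

\title{On the convergence of the ensemble Kalman inversion\\ under inequality constraints: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanu and Weissmann showed that a $\log$-barrier version of the continuous-time ensemble Kalman inversion (EKI) converges at an algebraic rate for nonlinear forward models and convex inequality constraints. We give a short, self-contained proof. One identity for the inverse of the empirical covariance gives both bounds on the ensemble collapse, and one descent inequality gives feasibility, boundedness and the rate. The argument needs neither a bounded feasible set nor covariance inflation. We also show by an example that the exponent in the original statement is valid only for a suitable choice of an auxiliary time.
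\end{abstract}

\section{Introduction}
Calibrating a model to data often means minimising a misfit whose derivatives are not available. The ensemble Kalman inversion (EKI) \cite{ILS,SS} replaces these derivatives by the empirical covariances of a particle system. To impose convex inequality constraints, Hanu and Weissmann \cite{HW} add a $\log$-barrier to the dynamics. Their main result, \cite[Theorem~4.2]{HW}, states that the penalised objective at the ensemble mean approaches its minimum at an algebraic rate, with an exponent that does not depend on the penalty parameter.

The difficulty is that the covariance has two roles. It must be small for the particles to approximate a gradient, but it is also the step size of the method and so must not decay too quickly. In this paper we show that both are easy to control if one works with the inverse covariance and measures errors in the norm that it defines.

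\subsection{Literature overview}
Tikhonov regularised EKI is due to Chada, Stuart and Tong \cite{CST}, and the barrier approach was first analysed for linear models and box constraints in \cite{CSW}. For nonlinear models, Chada and Tong \cite{CT} prove convergence in discrete time with additive inflation. Weissmann \cite{W22} treats the unconstrained flow in continuous time and introduces the inflation used below.

The works closest to ours are \cite{W22} and \cite{HW}. Both follow \cite{CST} in differentiating an eigenvalue of the covariance $\Ch$. A lower bound of order $1/t$ without inflation is stated in \cite[Lemma~4.4]{W22}. Its proof bounds the squared cross-covariance in a direction $z$ by a multiple of $\|\Ch z\|^2$, whereas the Cauchy--Schwarz inequality only gives a multiple of $\langle z,\Ch z\rangle$. The latter bound is used in \cite{HW}, and this is where that paper needs the inflation factor to tend to one.

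The tools that we combine are known. Passing to the inverse covariance is the information form of the Kalman filter. For linear models it solves the covariance equation of EKI explicitly, see \cite{GHLS,BW} and \cite[Lemma~3.3]{W26}. The matrix $A_t$ in Lemma~\ref{lem:upper} is the statistical linearisation of the forward map, see \cite{CCS}. The expansion \eqref{eq:taylor} is a variant of the one in the proof of \cite[Lemma~4.5]{W22}. The Lyapunov function and the final use of the Polyak--\L ojasiewicz (PL) inequality are those of \cite{HW}. All numbering and comments refer to the arXiv versions of these papers, in the case of \cite{HW} to that of December 2023.

\subsection{Preliminaries}
Let $G:\R^d\to\R^K$ be a forward map and $y\in\R^K$ the data. For symmetric positive definite matrices $\Gamma$ and $C_0$ we set
\[
\Preg(u)=\frac12\|G(u)-y\|_\Gamma^2+\frac12\|u\|_{C_0}^2,\qquad \|x\|_\Sigma^2:=\langle x,\Sigma^{-1}x\rangle .
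\]
As in the dynamics of \cite{HW}, the regularisation parameter is absorbed into $C_0$. We write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme eigenvalues of $C_0^{-1}$. Matrices carry the operator norm, and $\succeq$ is the order of quadratic forms.

\subsection{Inverse problem under constraints}
The task is to minimise $\Preg$ over $\Omega=\{u: h_i(u)\le0,\ i=1,\dots,m\}$. The following hypotheses are contained in \cite[Assumptions~1.1, 2.1 and 2.2]{HW}.

\begin{assumption}\label{ass:model}
The function $\Preg$ is $\mu$-strongly convex for some $\mu>0$ and has a Lipschitz gradient. The functions $h_i:\R^d\to\R$ are convex and $C^1$. The map $G$ is locally Lipschitz and
\[
\|G(x_1)-G(x_2)-DG(x_2)(x_1-x_2)\|\le b_{\mathrm{res}}\|x_1-x_2\|^2\qquad\text{for all }x_1,x_2\in\R^d .
\]
The strictly feasible set $\Omega^\circ=\{u:h_i(u)<0,\ i=1,\dots,m\}$ is not empty.
\end{assumption}

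For a penalty parameter $\tau>0$ define
\[
\Phi^b(u)=\Preg(u)-\frac1\tau\sum_{i=1}^m\log(-h_i(u)),\qquad u\in\Omega^\circ .
\]
This function is $C^1$ and $\mu$-strongly convex, and it tends to $+\infty$ at the boundary of $\Omega^\circ$. Its sublevel sets are therefore compact subsets of $\Omega^\circ$, and it has a unique minimiser $u_*^\tau$. Strong convexity, used first at $u_*^\tau$ and then at $u$, gives
\begin{align}
\Phi^b(u)-\Phi^b(u_*^\tau)&\ge\frac\mu2\|u-u_*^\tau\|^2,\label{eq:growth}\\
\Phi^b(u)-\Phi^b(u_*^\tau)&\le\langle\nabla\Phi^b(u),u-u_*^\tau\rangle-\frac\mu2\|u-u_*^\tau\|^2\le\frac1{2\mu}\|\nabla\Phi^b(u)\|^2 .\label{eq:PL}
\end{align}
The second line is the PL inequality.

\subsection{Our contribution}
The proof in \cite{HW} is prepared by four separate results. The first is a nonlinear differential inequality for the ensemble spread. The second is another one for the smallest eigenvalue of the covariance, found by differentiating an eigenvector and solved by comparison with a Bernoulli equation. The third is a feasibility proof by contradiction at the boundary of a bounded set $\Omega$, and the fourth is a gradient approximation quoted from \cite{W22}. We use none of these results.
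\begin{itemize}
\item Both bounds on the collapse come from one identity for the inverse covariance. Only linear inequalities in a fixed direction have to be integrated.
\item We keep the Taylor error as a combination of the centred particles, so that completing a square absorbs it without any lower bound on the covariance. The resulting descent inequality holds from time zero. It gives feasibility and boundedness as well as the rate.
\item The shorter proof gives more. It allows unbounded $\Omega$ and any inflation schedule, including none. In the setting of \cite{HW} it yields the rate $t^{-\theta}$ for every $\theta\le1$ with $\theta<\mu/\sigma_{\max}$.
\end{itemize}
One point in the original statement needs care. Its exponent $1/\gamma$ depends on an auxiliary time $t_\circ$, of which only the existence is asserted. We prove the stated bound for all sufficiently large $t_\circ$ and show that it can fail for small $t_\circ$.

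Section~\ref{sec:eki} recalls the scheme. The proof occupies Sections~\ref{sec:collapse} and~\ref{sec:conv}. Section~\ref{sec:example} contains the example on the exponent, and Section~\ref{sec:conclusion} concludes.

\section{Ensemble Kalman Inversion}\label{sec:eki}
For particles $u_t^{(1)},\dots,u_t^{(J)}\in\R^d$ let $\bar u_t$ be their mean, $\bar G_t$ the mean of the $G(u_t^{(j)})$, and $e_t^{(j)}=u_t^{(j)}-\bar u_t$. The empirical covariances are
\[
\Ch(u_t)=\avg e_t^{(j)}(e_t^{(j)})^\top,\qquad
\Ch^{u,G}_t=\avg e_t^{(j)}\big(G(u_t^{(j)})-\bar G_t\big)^\top .
\]
Given a measurable inflation factor $\rho_t\in[0,1]$, the scheme is
\begin{equation}\label{eq:eki}
\begin{split}
\ddt{u_t^{(j)}}={}&-\Ch_t^{u,G}\Gamma^{-1}\big((1-\rho_t)G(u_t^{(j)})+\rho_t\bar G_t-y\big)-\Ch(u_t)C_0^{-1}u_t^{(j)}\\
&+\frac1\tau\Ch(u_t)\sum_{i=1}^m\frac{\nabla h_i(\bar u_t)}{h_i(\bar u_t)} .
\end{split}
\end{equation}
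This is \cite[(2.15)--(2.16)]{HW} with $\beta_t=0$, which is analysed there under the further condition $\rho_t\to1$. Solutions are locally absolutely continuous, and differential relations are meant almost everywhere.

\begin{assumption}\label{ass:init}
The initial mean $\bar u_0$ lies in $\Omega^\circ$, and $\Ch(u_0)$ is positive definite. In particular, $J>d$.
\end{assumption}

Positive definiteness enters \cite[Theorem~4.2]{HW} through the hypothesis $\eta_0>0$ of \cite[Lemma~3.2]{HW}. It cannot be omitted, see Remark~\ref{rem:subspace}.

Replacing $G$ by $\Gamma^{-1/2}(G-y)$, we may take $\Gamma=I$ and $y=0$ in the proofs. We often drop the time index and write $\Ch=\Ch(u_t)$.

\section{Ensemble collapse and feasibility}\label{sec:collapse}
Let Assumptions~\ref{ass:model} and~\ref{ass:init} hold. We fix a solution of \eqref{eq:eki} on an interval $[0,T)$ on which $\bar u_t\in\Omega^\circ$; Lemma~\ref{lem:descent} will allow us to take $T=\infty$. The letter $M$ denotes positive constants that may change from line to line. They may depend on the problem, on $\tau$ and on the initial ensemble, but not on $t$ or $T$.

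\begin{lemma}[upper bound]\label{lem:upper}
The matrix $\Ch(u_t)$ stays invertible. With $P_t=\Ch(u_t)^{-1}$ and $A_t=(\Ch_t^{u,G})^\top P_t$ we have
\begin{equation}\label{eq:precision}
\ddt{P_t}=2C_0^{-1}+2(1-\rho_t)A_t^\top A_t .
\end{equation}
In particular, $P_t\succeq P_0+2tC_0^{-1}$ and $\|e_t^{(j)}\|^2\le M/(1+t)$.
\end{lemma}

\begin{proof}
Subtracting the mean in \eqref{eq:eki} gives
\[
\ddt{e^{(j)}}=-(1-\rho)\Ch^{u,G}\big(G(u^{(j)})-\bar G\big)-\Ch C_0^{-1}e^{(j)} .
\]
The right-hand side is a linear combination of $e^{(1)},\dots,e^{(J)}$ with locally bounded coefficients. For fixed $z$, the vector $(\langle z,e_t^{(j)}\rangle)_{j}$ thus solves a homogeneous linear ODE, and it vanishes either always or never. Hence the kernel of $\Ch$ is constant in time, and so it is trivial. The same equation gives
\[
\ddt{\Ch}=-2(1-\rho)\Ch^{u,G}(\Ch^{u,G})^\top-2\Ch C_0^{-1}\Ch ,
\]
and \eqref{eq:precision} follows from $\ddt{P}=-P\ddt{\Ch}P$. For the last claims, use $A^\top A\succeq0$ and $\|e^{(j)}\|^2\le J\|\Ch\|$.
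\end{proof}

We need one Taylor expansion. Let $r^{(j)}=G(u^{(j)})-G(\bar u)-DG(\bar u)e^{(j)}$, so that $\|r^{(j)}\|\le M/(1+t)$ by Lemma~\ref{lem:upper}, and let $\bar r$ be the mean of the $r^{(j)}$. Since the $e^{(j)}$ sum to zero,
\begin{equation}\label{eq:taylor}
\bar G=G(\bar u)+\bar r,\qquad
\Ch^{u,G}=\avg e^{(j)}G(u^{(j)})^\top=\Ch\,DG(\bar u)^\top+\avg e^{(j)}(r^{(j)})^\top .
\end{equation}
From now on we write $V(t)=\Phi^b(\bar u_t)-\Phi^b(u_*^\tau)$ and $g_t=\nabla\Phi^b(\bar u_t)$.

\begin{lemma}[descent and feasibility]\label{lem:descent}
We have $V(t)\le M$ and, for every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:descent}
\ddt{V}\le-(1-\varepsilon)\langle g,\Ch g\rangle+\frac{M}{\varepsilon(1+t)^2} .
\end{equation}
\end{lemma}

\begin{proof}
Average \eqref{eq:eki} over $j$ and expand $\Ch^{u,G}\bar G=\Ch^{u,G}G(\bar u)+\Ch^{u,G}\bar r$ by \eqref{eq:taylor}. This gives
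\[
\ddt{\bar u}=-\Ch g-\avg\delta_je^{(j)},\qquad
\delta_j=\langle r^{(j)},G(\bar u)\rangle+\langle G(u^{(j)}),\bar r\rangle .
\]
As $\nabla\Preg$ is Lipschitz, $\|G(u)\|^2\le2\Preg(u)\le M(1+\|u\|^2)$. The $e^{(j)}$ are bounded, so \eqref{eq:growth} yields
\[
\delta_j^2\le M\,\frac{1+\|\bar u\|^2}{(1+t)^2}\le M\,\frac{1+V}{(1+t)^2} .
\]
Now $\langle g,\Ch g\rangle=\frac1J\sum_j\langle g,e^{(j)}\rangle^2$, and $-\delta x\le\varepsilon x^2+\delta^2/(4\varepsilon)$ for real $\delta$ and $x$. Therefore
\[
\ddt{V}=-\langle g,\Ch g\rangle-\avg\delta_j\langle g,e^{(j)}\rangle
\le-(1-\varepsilon)\langle g,\Ch g\rangle+\frac{M(1+V)}{\varepsilon(1+t)^2} .
\]
Taking $\varepsilon=1$ shows that the derivative of $\log(1+V)$ is at most $M/(1+t)^2$, which is integrable. Hence $V$ is bounded, and \eqref{eq:descent} follows.
\end{proof}

The mean thus stays in a compact subset of $\Omega^\circ$ that does not depend on $T$, so it never reaches the boundary. The centred particles are bounded too. Every solution therefore extends to $[0,\infty)$ with a strictly feasible mean, and we take $T=\infty$.

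\begin{lemma}[lower bound]\label{lem:lower}
The number $\Lambda:=\limsup_{t\to\infty}\|P_t\|/(2t)$ satisfies $\sigma_{\max}\le\Lambda<\infty$. If $\rho_t\to1$, then $\Lambda=\sigma_{\max}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:upper} gives $\Lambda\ge\sigma_{\max}$. Fix a unit vector $z$ and let $q(t)=\langle z,P_tz\rangle$. By \eqref{eq:taylor},
\[
Az=DG(\bar u)z+\avg\langle e^{(j)},Pz\rangle\,r^{(j)},\qquad\text{where}\quad
\avg\langle e^{(j)},Pz\rangle^2=\langle Pz,\Ch Pz\rangle=q .
\]
The matrix $DG(\bar u)$ is bounded, because $\bar u$ is bounded and $G$ is locally Lipschitz. The Cauchy--Schwarz inequality thus gives $\|Az\|^2\le M+Mq/(1+t)^2$, and \eqref{eq:precision} implies
\[
\ddt{q}\le2\sigma_{\max}+M(1-\rho_t)+\frac{M}{(1+t)^2}\,q ,
\]
with $M$ independent of $z$. We multiply by the integrating factor $\omega(t)=\exp(M/(1+t))\ge1$, integrate, and maximise over $z$ to obtain
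\[
\|P_t\|\le\omega(0)\|P_0\|+\int_0^t\omega(s)\big(2\sigma_{\max}+M(1-\rho_s)\big)\,\mathrm ds .
\]
The integrand is bounded, and it tends to $2\sigma_{\max}$ if $\rho_s\to1$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
It remains to insert the lower bound into the descent inequality.

\begin{theorem}[main convergence]\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:init} hold, let $\tau>0$, and consider a solution of \eqref{eq:eki}. For every $\theta\in(0,1]$ with $\theta<\mu/\Lambda$ there is $c_1>0$ such that
\begin{equation}\label{eq:rate}
\Phi^b(\bar u_t)-\Phi^b(u_*^\tau)\le\Big(\frac{c_1}{t+1}\Big)^{\theta}\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $\Phi^b(\bar u_t)\to\Phi^b(u_*^\tau)$ and $\bar u_t\to u_*^\tau$. If $\rho_t\to1$, then $\Lambda=\sigma_{\max}$, so the range of exponents depends neither on $\tau$ nor on the ensemble.
\end{theorem}

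\begin{proof}
Choose $\kappa$ and $\varepsilon\in(0,1)$ with $\theta<\kappa<(1-\varepsilon)\mu/\Lambda$. By \eqref{eq:PL} we have $\langle g,\Ch g\rangle\ge2\mu V/\|P\|$. By \eqref{eq:descent} and the definition of $\Lambda$, there is $\bar t\ge1$ such that
\[
\ddt{V}\le-\frac\kappa t\,V+\frac M{t^2}\qquad\text{for }t\ge\bar t .
\]
Hence $\ddt{}(t^\kappa V)\le Mt^{\kappa-2}\le Mt^{\kappa-\theta-1}$, and integration gives $V(t)\le Mt^{-\theta}$ for $t\ge\bar t$. Since $V$ is bounded, \eqref{eq:rate} follows. The remaining claims follow from \eqref{eq:growth} and Lemma~\ref{lem:lower}.
\end{proof}

This completes the convergence proof. We now express the result in the constants of \cite{HW}. Let $\eta_t=1/\|P_t\|$ be the smallest eigenvalue of $\Ch(u_t)$, and let $c_{\mathrm{lip}}$ be the Lipschitz constant in \cite[Assumption~2.1]{HW}. For $t_\circ>0$, that paper sets
\begin{gather*}
a=\frac{(1-\rho_{t_\circ})c_{\mathrm{lip}}^2\|\Gamma^{-1}\|J}{\sigma_{\min}},\qquad
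b=\frac{J}{\sigma_{\min}\operatorname{tr}\Ch(u_0)},\qquad c=2\sigma_{\max},\qquad w=1-a,\\
k_1=\frac{w-\eta_{t_\circ}cb}{w\,b^a\,\eta_{t_\circ}},\qquad \gamma=c+w\max(k_1,0).
\end{gather*}
Call $t_\circ$ \emph{admissible} if $w>0$ and $\eta_t\ge w/(\gamma(t+b))$ for all $t\ge t_\circ$. Then \cite[Lemma~3.2]{HW} asserts that an admissible time exists, and \cite[Theorem~4.2]{HW} asserts the rate $t^{-1/\gamma}$.

\begin{corollary}[the theorem of Hanu and Weissmann]\label{cor:HW}
In the setting of Theorem~\ref{thm:main}, let $\rho_t\to1$.
\begin{enumerate}
\item[(i)] Every sufficiently large $t_\circ$ is admissible. For all $t_\circ$ beyond a threshold that is independent of $\tau$, the bound \eqref{eq:rate} holds with $\theta=1/\gamma$.
\item[(ii)] For every admissible $t_\circ$, the bound \eqref{eq:rate} holds with $\theta=\min\{1,w\mu/\gamma\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
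As $t_\circ\to\infty$ we have $a\to0$ and $w\to1$. Lemma~\ref{lem:upper} gives $1/\eta_{t_\circ}\ge ct_\circ$, so
\[
\gamma\ge wk_1\ge c\,b^{-a}(wt_\circ-b)\to\infty
\]
uniformly in $\tau$. Thus $1/\gamma$ eventually lies in the range of Theorem~\ref{thm:main}. By Lemma~\ref{lem:lower}, $\|P_t\|\le M(t+b)$ for all $t$, so $t_\circ$ is admissible once $w>0$ and $\gamma\ge M$. For (ii), note that $w\mu/\gamma\le\mu/(2\sigma_{\max})$.
\end{proof}

\begin{remark}
The last differential inequality in the proof of \cite[Theorem~4.2]{HW} has the form $\ddt V\le-\frac{w\mu}{\gamma(t+b)}V+\mathcal O(t^{-3/2})$. It yields at best the exponent $\min\{1/2,w\mu/\gamma\}$, which (ii) covers. Also, for nonlinear $G$ the number $\eta_{t_\circ}$, and hence $\gamma$, may depend on $\tau$. Theorem~\ref{thm:main} supplies exponents that do not, such as $\min\{1,\mu/(2\sigma_{\max})\}$.
\end{remark}

\begin{remark}\label{rem:subspace}
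Suppose that $\Ch(u_0)\neq0$ is singular, as it is when $J\le d$. By the proof of Lemma~\ref{lem:upper}, the span of the centred particles is constant. All velocities lie in this span, so the particles stay in the affine hull $\mathcal S$ of the initial ensemble, which need not contain $u_*^\tau$. Write the points of $\mathcal S$ as $p+Qx$, where $Q$ has orthonormal columns and $p$ minimises $\|\cdot\|_{C_0}$ on $\mathcal S$. Since $Q^\top C_0^{-1}p=0$, the coordinates $x$ solve a system of the form \eqref{eq:eki} with $Q^\top C_0^{-1}Q$ in place of $C_0^{-1}$. Theorem~\ref{thm:main} then gives convergence to the minimiser of $\Phi^b$ on $\mathcal S\cap\Omega^\circ$.
\end{remark}

\section{An example}\label{sec:example}
This section is not needed for the proof. It shows that the threshold $\mu/\sigma_{\max}$ cannot be raised, and that Corollary~\ref{cor:HW}(i) does not extend to every admissible time.

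Let $d=1$, $K=J=2$, $\Gamma=I$, $C_0=1$ and $\rho_t\equiv1$, which \cite[(2.16)]{HW} permits. For $\mu\in(0,1)$ take
\[
G(u)=(\cos u,\sin u)^\top,\qquad y=(\mu-1,0)^\top,\qquad h(u)=u^2-1 .
\]
Up to a constant, $\Preg(u)=(1-\mu)\cos u+u^2/2$, whose second derivative lies in $[\mu,2-\mu]$. Thus Assumption~\ref{ass:model} holds, $\sigma_{\min}=\sigma_{\max}=1$, and $u_*^\tau=0$ by symmetry.

Write the particles as $\bar u_t\pm e_t$ and start from $\bar u_0=e_0=1/4$. Then \eqref{eq:precision} gives $\eta_t=e_t^2=1/(2t+16)$. Moreover, $\Ch^{u,G}=e\sin e\,(-\sin\bar u,\cos\bar u)$ and $\bar G=\cos e\;G(\bar u)$, so
\[
\ddt{\bar u}=(1-\mu)\,e\sin e\,\sin\bar u-e^2\bar u\Big(1+\frac{2}{\tau(1-\bar u^2)}\Big).
\]
Zero is an equilibrium of this equation, so $\bar u_t>0$ for all $t$. By Theorem~\ref{thm:main}, $\bar u_t\to0$. Hence $\ddt{}\log\bar u_t=-(\mu+2/\tau+o(1))/(2t)$. Since $V(t)/\bar u_t^2$ has a positive limit,
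\[
\Phi^b(\bar u_t)-\Phi^b(u_*^\tau)=t^{-\mu-2/\tau+o(1)} .
\]
No exponent larger than $\mu=\mu/\sigma_{\max}$ is therefore valid for all $\tau$.

The constants of \cite{HW} are $a=0$, $w=1$, $b=32$ and $c=2$. For $t_\circ=1$ we get $k_1=-46$ and $\gamma=2$, and this time is admissible because $\eta_t\ge1/(2t+64)$. With $\mu=1/8$ and $\tau=16$ the error is $t^{-1/4+o(1)}$, which is not $\mathcal O(t^{-1/\gamma})$.

\section{Conclusion}\label{sec:conclusion}
The convergence of EKI with a $\log$-barrier follows from the identity \eqref{eq:precision} and the expansion \eqref{eq:taylor}. The Taylor remainder enters both the objective and the inverse covariance with the integrable weight $(1+t)^{-2}$, so it can cause neither a loss of feasibility nor a premature collapse. Inflation affects only the exponent. In particular, Theorem~\ref{thm:main} applies to constant inflation factors such as those used in the experiments of \cite{HW}.

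\end{document}
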